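# Partially Linear Spatial Probit Models: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted likelihood and GMM estimator of Ahmed and Dabo (2018) is reconsidered. The hypotheses of their main theorem are shown to be contradictory, so the printed statement has a proof of a few lines but covers no model. When the convention responsible for this is removed, the asymptotic normality statement becomes false, because the kernel step can change both the variance and the rate. A corrected theorem is proved from three short lemmas. It gives the original limit law when the instruments are orthogonal to the non-parametric component and the smoothing bias is negligible. It also covers the estimated instruments used in practice.

*Keywords:* Binary choice, GMM, kernel smoothing, Poincaré inequality, spatial dependence.

## Introduction

Binary outcomes recorded at nearby sites are usually dependent, and their joint probit likelihood is hard to compute. Pinkse and Slade (1998) avoided it by applying the generalized method of moments (GMM) to marginal residuals. For independent data, Severini and Wong (1992) and Severini and Staniswalis (1994) allowed an unknown function in the index and profiled it out by kernel weighting. Ahmed and Dabo (2018), referred to below as AD, combined the two methods. Their main result, Theorem 2.2, asserts that
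$$\sqrt n(\hat\theta-\theta_0)\to\mathcal N(0,\Omega(\theta_0))$$
under their Assumptions A1–A10. Its proof uses eight lemmas and the blocking central limit theorem of Pinkse, Shen and Slade (2007). We know of no other proof. Our references are to the arXiv text; we have not examined the journal version (Ahmed et al., 2019).

Simplifying this proof requires a repair of the statement. We establish three things.

1. With all its printed hypotheses, the theorem is true because no model satisfies them (Proposition 2.1).
2. The contradiction comes from a convention made before A1–A10. Without that convention the theorem is false (Proposition 3.1). AD's proof ends with a remainder $o_p(1)$ where $o_p(n^{-1/2})$ is needed.
3. Consistency and a corrected limit theorem hold under hypotheses that can be satisfied (Theorems 2.1 and 2.2). These are not A1–A10 verbatim. Remark 1 lists where they are weaker and where they are stronger.

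The proof has three ingredients. A Fourier representation of the kernel reduces every kernel remainder to a variance bound. Bounded derivatives turn pointwise convergence of the moments into convergence with derivatives. Gaussian integration by parts gives the central limit theorem. No covering of the covariate space, Hessian of the criterion or spatial blocking is needed.

These tools are known. The Fourier device is due to Parzen (1962) and Bierens (1983), and our use of it resembles the series argument of Andrews (1991). The variance correction is of the type described by Newey (1994), and its absence for profile scores goes back to Severini and Wong (1992). The normal approximation follows Chatterjee (2009), after an $L^2$ approximation in the manner of Breuer and Major (1983).

Section 1 sets out the model and the estimator. Section 2 states the assumptions and results, and Section 3 gives the counterexamples. The main proofs are in the Appendix.

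## 1 Model

At each of $n$ sites one observes $T_i=(Y_i,X_i,Z_i)$, where
$$Y_i=\mathbb I\{X_i^T\beta_0+g_0(Z_i)+U_i\ge0\},\qquad U=(\mathrm{Id}-\lambda_0W)^{-1}\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\mathrm{Id}).\tag{1}$$
The data form a triangular array, whose index $n$ we omit. The weight matrix $W$ is non-random. The covariates lie in compact sets $\mathcal X\subset\mathbb R^p$ and $\mathcal Z\subset\mathbb R^d$, the variable $Z_i$ has density $f_i$, and $g_0\in C^2(\mathcal Z)$. As in AD, the arrays $(X_i)$, $(Z_i)$ and $\varepsilon$ are independent of one another. Let $\mathcal F$ be the $\sigma$-field generated by all the covariates.

Write $\theta=(\beta^T,\lambda)^T\in\Theta$, and let $v_i(\lambda)$ be the standard deviation of the $i$th entry of $(\mathrm{Id}-\lambda W)^{-1}\varepsilon$. With $\Phi$ and $\phi$ the standard normal distribution function and density, put
$$G_i(\theta,\eta)=\frac{X_i^T\beta+\eta}{v_i(\lambda)},\qquad \Lambda=\frac{\phi}{\Phi(1-\Phi)},\qquad \tilde U_i=\Lambda(G_i)\{Y_i-\Phi(G_i)\},\qquad \psi_i=\frac{\tilde U_i}{v_i}.$$
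Thus $\psi_i=\partial_\eta\log\Phi((2Y_i-1)G_i)$. A superscript $0$ denotes evaluation at the true values. With $I_i=(\Lambda\phi)(G_i^0)$, we have
$$\mathbb E(\tilde U_i^0\mid\mathcal F)=0,\qquad \mathbb E(\partial_\eta\tilde U_i^0\mid\mathcal F)=-I_i/v_i^0.\tag{2}$$

### 1.1 Estimation Procedure

For a kernel $K$ and a bandwidth $b=b_n$, let $K_b=b^{-d}K(\cdot/b)$ and
$$\begin{aligned}\hat\Psi(\theta,\eta,z)&=\frac1n\sum_iK_b(z-Z_i)\psi_i(\theta,\eta),\qquad \bar\Psi=\mathbb E\hat\Psi,\\ \Psi(\theta,\eta,z)&=\frac1n\sum_if_i(z)\,\mathbb E\{\psi_i(\theta,\eta)\mid Z_i=z\}.\end{aligned}\tag{3}$$
Denote their roots in $\eta$ by $\hat g_\theta(z)$, $\bar g_\theta(z)$ and $g_\theta(z)$, respectively. The first is AD's weighted likelihood estimator. The other two are non-random and may depend on $n$. By (2), $g_{\theta_0}=g_0$.

AD define $g_\theta(z)$ as the critical point of
$$H_i(\eta;\theta,z)=\mathbb E\{\log\Phi((2Y_i-1)G_i(\theta,\eta))\mid Z_i=z\},$$
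under the following convention, made after their equation (7):

> **(H)** The function $H_i$ depends on neither $i$ nor $n$.

Definition (3) agrees with theirs under (H) and still makes sense without it.

The instruments $\xi_i(\theta,\gamma)\in\mathbb R^q$ are functions of $(X_i,Z_i)$, of $\theta$, and of a value $\gamma$ of $\gamma_\theta=(g_\theta,\partial_\theta g_\theta)$. If they do not involve $\partial_\theta g_\theta$, we take $\gamma_\theta=g_\theta$. Define $\hat\gamma_\theta$ and $\bar\gamma_\theta$ in the same way. Let $m_i(\theta,\gamma)=\xi_i(\theta,\gamma)\tilde U_i(\theta,\eta)$, where $\eta$ is the first entry of $\gamma$. For a positive-definite weight matrix $M_n$, the estimator is
$$\hat\theta=\operatorname*{argmin}_{\theta\in\Theta}\hat S(\theta)^TM_n\hat S(\theta),\qquad \hat S(\theta)=\frac1n\sum_im_i(\theta,\hat\gamma_\theta(Z_i)).\tag{4}$$
The population moment is $S(\theta)=\lim_nn^{-1}\sum_i\mathbb E\,m_i(\theta,\gamma_\theta(Z_i))$, and $M$ denotes the limit of $M_n$.

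## 2 Large sample properties

We begin with the statement as printed. AD require that $\theta_0$ be interior to $\Theta$ (A7), that it be the only minimizer of $S^TMS$ (A8), and that the $v_i$ be smooth (A9).

**Proposition 2.1.** *No model (1) satisfies (H) and A7–A9. Hence AD's Theorems 2.1 and 2.2, read with all their printed hypotheses, hold vacuously.*

**Proof.** As $t\to\infty$, $\log\Phi(t)\to0$ and $\log\Phi(-t)\sim-t^2/2$. Since $X_i$ is bounded,
$$\lim_{\eta\to\infty}\eta^{-2}\{H_i(\eta;\theta,z)+H_i(-\eta;\theta,z)\}=-\tfrac12v_i(\lambda)^{-2}.$$
So (H) forces all the $v_i$ to equal one function $v$. Let $s=v(\lambda)/v(\lambda_0)$ and $\theta=(s\beta_0^T,\lambda)^T$, which lies in $\Theta$ for $\lambda$ near $\lambda_0$. Then $G_i(\theta,sg_0(Z_i))=G_i^0$ for every $i$. By (2), $g_\theta=sg_0$ and $S(\theta)=0$. This contradicts A8. $\square$

The moments can identify $\lambda$ only through heteroscedasticity, which (H) excludes. We drop (H) from now on.

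Let $D=\partial_\theta S(\theta_0)$, $B_2=D^TMD$ and $B_1=\lim\operatorname{Var}(n^{-1/2}\sum_i\xi_i^0\tilde U_i^0)$. AD's covariance matrix is
$$\Omega(\theta_0)=B_2^{-1}D^TMB_1MDB_2^{-1}.$$
The kernel step contributes a projection of the instruments and a smoothing bias:
$$\kappa_n(z)=\frac{\sum_if_i(z)\,\mathbb E(\xi_i^0I_i/v_i^0\mid Z_i=z)}{\sum_if_i(z)\,\mathbb E(I_i/(v_i^0)^2\mid Z_i=z)},\qquad \mu_n=\frac1n\sum_i\mathbb E\,m_i(\theta_0,\bar\gamma_{\theta_0}(Z_i)).$$
Below, $c$ and $C$ are positive constants, and all bounds are uniform in $i$ and in large $n$.

**Assumption R1 (Covariates).** On $\mathcal Z$, the $f_i$ are bounded and equicontinuous, and $n^{-1}\sum_if_i\ge c$.

**Assumption R2 (Spatial dependence).** There are numbers $\alpha_{ij}=\alpha_{ji}$ with $\sum_j\alpha_{ij}\le C$ such that, for all bounded measurable $h$ and $h^*$,
$$|\operatorname{Cov}(h(T_i),h^*(T_j))|\le\alpha_{ij}\{\operatorname{Var}h(T_i)\operatorname{Var}h^*(T_j)\}^{1/2}.$$

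**Assumption R3 (Kernel and bandwidth).** We have $K\ge0$, $\int K=1$, $b\to0$, and $w(z):=\int_{\mathcal Z}K_b(z-u)\,du\ge c$ on $\mathcal Z$. For $u\in\mathcal Z-\mathcal Z$,
$$K_b(u)=\int e^{\mathrm it^Tu}k_n(dt),$$
where $k_n$ is a complex measure with total variation $L_n=o(\sqrt n)$.

**Assumption R4 (Smoothness).** We have $c\le v_i\le C$, and $v_i$ has two bounded continuous derivatives (three if the instruments involve $\partial_\theta g_\theta$). The $\xi_i$ are $C^2$ in $(\theta,\gamma)$. They and their first two derivatives are bounded on bounded sets.

**Assumption R5 (Identification).** The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The limit $S$ exists and vanishes only at $\theta_0$. Also $M_n\to M$ in probability, with $M$ non-random and positive definite.

**Assumption R6 (Limiting matrices).** The matrix $B_2$ is invertible, $\kappa_n\to\kappa$ in $L^2(\mathcal Z)$, and $\operatorname{Var}(N_n\mid\mathcal F)$ converges in probability to a non-random matrix $B_1^*$, where
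$$N_n=n^{-1/2}\sum_i\{\xi_i^0-\kappa(Z_i)/v_i^0\}\tilde U_i^0.$$

**Remark 1.** The assumptions compare with those of AD as follows.

- A1 is not needed, R1 follows from A2, and R5 follows from A7, A8 and A10. Estimated instruments, which AD's proof does not treat, are allowed.
- R2 is stronger than A3, which imposes the same inequality on a list of test functions. The summability holds for separated sites in the plane under the polynomial decay, with exponent greater than 2, that AD discuss.
- For $d=1$, A4 and A5 imply the Fourier condition in R3. Indeed, extend $K_b$ from a fixed interval by reflection to a periodic function with Lipschitz constant $O(b^{-2})$. Parseval's identity and the Cauchy–Schwarz inequality give $L_n=O(b^{-2})$, and A5 says $nb^4\to\infty$.
- For any $d$, a continuous kernel with integrable Fourier transform, such as the Gaussian, has $L_n=O(b^{-d})$. Then $nb^{2d}\to\infty$ suffices, which is weaker than A5. For $d\ge2$ we do not cover every Lipschitz kernel.
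- The lower bound on $w$, the upper bound and third derivative of $v_i$, and the smoothness of the instruments are not listed by AD. The bound on $w$ holds if $\mathcal Z$ is convex and $K$ is continuous with $K(0)>0$.
- R6 adds two convergence conditions to A10. The first is automatic when $\kappa_n\equiv0$. Remark 2 shows that the second is necessary for $N_n$ to be asymptotically normal.

**Theorem 2.1.** *Under R1–R5, $\hat\theta-\theta_0=o_p(1)$ and $\sup_z|\hat g_{\hat\theta}(z)-g_0(z)|=o_p(1)$.*

**Theorem 2.2.** *Under R1–R6, $N_n\to\mathcal N(0,B_1^*)$ in distribution and*
$$\sqrt n(\hat\theta-\theta_0)=-\{B_2^{-1}D^TM+o_p(1)\}\{\sqrt n\,\mu_n+N_n+o_p(1)\}.\tag{5}$$
*In particular, if $\sqrt n\,\mu_n\to0$, then*
$$\sqrt n(\hat\theta-\theta_0)\to\mathcal N\big(0,\;B_2^{-1}D^TMB_1^*MDB_2^{-1}\big).$$
*When $\kappa=0$, this covariance matrix is $\Omega(\theta_0)$.*

The bias condition can be checked with the next result.

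**Proposition 2.2.** *Assume R1–R5. Let $\mathcal Z$ be convex, the $f_i$ uniformly Lipschitz on $\mathcal Z$, and $K$ even with a finite second moment. Then $\mu_n=O(b^2)$. If $\kappa_n\equiv0$, then $\mu_n=O(b^3)$.*

**Corollary 2.1.** *Take the instruments $\frac{d}{d\theta}G_i(\theta,\hat g_\theta(Z_i))$, which AD use for computation. Under R6 and the hypotheses of Proposition 2.2, if $nb^6\to0$, then $\sqrt n(\hat\theta-\theta_0)\to\mathcal N(0,\Omega(\theta_0))$.*

**Proof.** Differentiating $\Psi(\theta,g_\theta(z),z)=0$ at $\theta_0$ shows that the numerator of $\kappa_n(z)$ is zero. Apply Proposition 2.2 and Theorem 2.2. $\square$

For the Gaussian kernel and $d\le2$, the choice $b=n^{-1/5}$ meets all these bandwidth conditions.

## 3 Counterexamples

Neither $\kappa=0$ nor $\sqrt n\,\mu_n\to0$ can be omitted from the conditions that give AD's limit law.

**Proposition 3.1.** *Define $g_\theta$ by (3), with $\Psi$ in place of $\partial_\eta H$. Each of the following occurs in a model satisfying A1–A10 and R1–R6.*

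*(a) $\mu_n=0$, and $\sqrt n(\hat\theta-\theta_0)$ has a normal limit whose covariance is not $\Omega(\theta_0)$.*

*(b) $\kappa_n\equiv0$, and $\sqrt n\,|\hat\theta-\theta_0|\to\infty$ in probability.*

**Proof.** Let the $X_i$ be independent uniform signs and the $Z_i$ independent and uniform on $[0,1]$. Take $K=\phi$, $b=n^{-1/7}$ and $M_n=\mathrm{Id}$. Group the sites into adjacent pairs, with $W_{2k,2k-1}=1$ and all other weights zero. Different pairs are then independent. Moreover $v_i=1$ for odd $i$ and $v_i=(1+\lambda^2)^{1/2}$ for even $i$.

The function $(\Lambda'/\Lambda)(t)=-t-\phi(t)/\Phi(t)+\phi(t)/\Phi(-t)$ tends to zero at $\pm\infty$ by Mills' ratio, so it is bounded. Fix $\lambda_0=1$ and $\beta_0>2\sup|\Lambda'/\Lambda|$. Let $e_i=(1,0)^T$ for odd $i$ and $e_i=(0,1)^T$ for even $i$. For $\tau\ge0$, set
$$\xi_i=X_ie_i/I_i+\tau e_1/v_i(\lambda).$$
Since $\mathbb EX_i=0$, we have $\kappa_n\equiv\tau e_1$. Hence $N_n$ does not depend on $\tau$. Neither does $S$, because the second term of $\xi_i$ contributes $\tau e_1\int\Psi(\theta,g_\theta(z),z)\,dz=0$.

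The population quantities converge because the proportion of odd sites tends to $1/2$. The conditional covariance in R6 converges by the law of large numbers over pairs. Since $\mathbb E\{X_iG_i(\theta,g_\theta(Z_i))\}=\beta/v_i(\lambda)$,
$$D=-\frac12\begin{pmatrix}1&0\\2^{-1/2}&-2^{-3/2}\beta_0\end{pmatrix}.$$
This matrix is invertible, so $\theta_0$ is the only zero of $S$ in a small square $\Theta$ centred at $\theta_0$.

Given $\mathcal F$, each of the four values of $(Y_1,Y_2)$ has probability at least $c$. Therefore
$$t^TB_1t\ge c\,\mathbb E\{(t^T\xi_1^0)^2+(t^T\xi_2^0)^2\},$$
with $c$ independent of $\tau$. Thus $B_1$ is positive definite, and it is unbounded as $\tau\to\infty$. Assumption A1 follows from the slope bound in Proposition 4.1. The dependence conditions hold because the pairs are independent, and the remaining assumptions are immediate.

*(a)* Take $g_0=0$. Then $\bar g_{\theta_0}=0$ by (2), so $\mu_n=0$. By Theorem 2.2, the limit law does not depend on $\tau$. But $\Omega(\theta_0)=D^{-1}B_1D^{-T}$ is unbounded in $\tau$, so it is not the limiting covariance for large $\tau$.

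*(b)* Take $\tau=0$ and $g_0(z)=z$. Put $\Delta=\bar g_{\theta_0}-g_0$, which tends to zero uniformly by Proposition 4.1. For bounded $t$,
$$\frac{\Lambda(t+\Delta)\{\Phi(t)-\Phi(t+\Delta)\}}{(\Lambda\phi)(t)}=-\Delta+\Big(\frac t2-\frac{\Lambda'(t)}{\Lambda(t)}\Big)\Delta^2+O(|\Delta|^3).$$
Set $t=X_1\beta_0+z$, multiply by $X_1$ and take expectations. The linear term vanishes, and the coefficient of $\Delta^2$ is at least $\beta_0/2-\sup|\Lambda'/\Lambda|>0$. So the first entry of $\mu_n$ is at least $c\int_0^1\Delta^2$. Now
$$\int_0^1K_b(z-u)(z-u)\,du=b\{\phi((1-z)/b)-\phi(z/b)\}.$$
By (11) in the Appendix, $|\Delta|\ge cb$ on $[0,b]$. Hence $\sqrt n\,|\mu_n|\ge c\sqrt n\,b^3\to\infty$. Since $B_2^{-1}D^TM=D^{-1}$, the claim follows from (5). $\square$

## Discussion

AD's limit law is valid for the estimator they compute, under the conditions of Corollary 2.1. Other instruments must be replaced by $\xi_i^0-\kappa(Z_i)/v_i^0$ in the variance formula. Example (b) shows that the order $b^3$ in Proposition 2.2 is attained.

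Two limitations remain. We have not shown that the extra regularity in R2–R4 is necessary. For $d\ge3$, expansion (5) still holds, but Proposition 2.2 does not make the bias negligible at the bandwidths that R3 allows.

## 4 Appendix

For a family $h=(h_i)$ of functions of the $T_i$, let $P_nh=n^{-1}\sum_ih_i(T_i)$. Let $Ph$ be the same average with each $T_i$ integrated out and any estimated function held fixed. Put $\mathbb G_n=\sqrt n(P_n-P)$. Inside these operators, $Z$ stands for $Z_i$. For bounded non-random $h$, R2 gives
$$\mathbb E|\mathbb G_nh|^2\le C\,P|h|^2.\tag{6}$$
Since $X_i$ is independent of $Z_i$,
$$\begin{aligned}\Psi(\theta,\eta,z)&=\frac1n\sum_i\frac{f_i(z)}{v_i(\lambda)}\,\mathbb E\big[\Lambda(G_i(\theta,\eta))\{\Phi(G_i(\theta_0,g_0(z)))-\Phi(G_i(\theta,\eta))\}\big],\\ \bar\Psi(\theta,\eta,z)&=\int_{\mathcal Z}K_b(z-u)\Psi(\theta,\eta,u)\,du.\end{aligned}\tag{7}$$
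Fix $r$ so large that $\pm G_i(\theta,\pm r)\ge1+\sup_z|G_i(\theta_0,g_0(z))|$ always holds. Then $\Psi$ and $\bar\Psi$ are at least $c$ at $\eta=-r$ and at most $-c$ at $\eta=r$.

From now on $\eta\in[-r,r]$. On this interval $\partial_\eta\psi_i\le-c$, because $(\log\Phi)''<0$. All the derivatives of $\psi_i$ used below are bounded there, by R4.

**Proposition 4.1.** *Under R1–R5, the following holds with probability tending to one, for all $\theta$ and $z$. The functions $\hat\Psi$, $\bar\Psi$ and $\Psi$ have $\eta$-derivatives in $[-C,-c]$, and their unique roots lie in $(-r,r)$. The functions $\hat\gamma_\theta$, $\bar\gamma_\theta$ and $\gamma_\theta$ are bounded together with their first two $\theta$-derivatives. Moreover,*
$$\sup_{\theta,z}|\hat\gamma_\theta-\gamma_\theta|=o_p(1),\qquad\sup_{\theta,z}|\bar\gamma_\theta-\gamma_\theta|=o(1).$$

The proof uses two lemmas.

**Lemma 4.1.** *Assume R1–R3. Let $h_i(T_i,\eta)$ be non-random functions, bounded together with their $\eta$-derivatives, and put*
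$$\nu(z,\eta)=(P_n-P)[K_b(z-Z)h(\eta)].$$
*Then $\sup|\nu|=o_p(1)$. If $g_n:\mathcal Z\to[-r,r]$ and the bounded family $a$ are non-random, then $\nu(z)=\nu(z,g_n(z))$ satisfies*
$$\mathbb G_n[a\,\nu(Z)]=o_p(1),\qquad P_n[\nu(Z)^2]=o_p(n^{-1/2}).$$

**Proof.** Insert the Fourier representation of $K_b$ and the identity
$$h(\eta)=h(-r)+\int_{-r}^r\mathbb I(s\le\eta)\,\partial_\eta h(s)\,ds.$$
Let $\pi$ be the measure $|k_n|(dt)\otimes(\delta_{-r}+ds)$ on pairs $\omega=(t,s)$, normalized to have mass one. We obtain
$$\nu(z,\eta)=\int\chi_\omega(z,\eta)A_\omega\,\pi(d\omega),\qquad A_\omega=L_n(P_n-P)h_\omega,$$
with non-random functions satisfying $|\chi_\omega|\le1$ and $|h_\omega|\le C$. By (6),
$$\|A\|^2:=\int|A_\omega|^2d\pi=O_p(L_n^2/n)=o_p(1).$$
The Cauchy–Schwarz inequality gives $\sup|\nu|\le\|A\|$. With $\chi_\omega$ evaluated at $(Z,g_n(Z))$, it also gives
$$|\mathbb G_n[a\nu]|^2\le\|A\|^2\int|\mathbb G_n[a\chi_\omega]|^2d\pi,\qquad |\mathbb G_n[\nu^2]|^2\le\|A\|^4\iint|\mathbb G_n[\chi_\omega\chi_{\omega'}]|^2d\pi\,d\pi.$$
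Both integrals have bounded expectation by (6), so both left sides are $o_p(1)$. Finally, $K_b\le L_n$ on $\mathcal Z-\mathcal Z$, so (6) gives $\mathbb E\nu(z)^2\le CL_n/n$. Hence $P[\nu^2]=o_p(n^{-1/2})$. $\square$

**Lemma 4.2.** *Let $\Theta$ be as in R5. Suppose that, with probability tending to one, $F_n(\cdot,x)$ and its gradient are $C$-Lipschitz on $\Theta$ for every index $x$. If $\sup_x|F_n(\theta,x)|=o_p(1)$ for each $\theta$, then $\sup_{\theta,x}(|F_n|+|\partial_\theta F_n|)=o_p(1)$.*

**Proof.** A finite net of $\Theta$ gives $\sup|F_n|=o_p(1)$. For $\theta,\theta'\in\Theta$ and $0<t<1$, Taylor's formula at $\theta+t(\theta'-\theta)$ gives
$$|\partial_\theta F_n(\theta,x)(\theta'-\theta)|\le2t^{-1}\sup|F_n|+Ct.$$
Taking differences over points $\theta'$ of a fixed ball in $\Theta$ bounds the gradient by a constant multiple of the right side. Let $n\to\infty$ and then $t\to0$. $\square$

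### Proof of Proposition 4.1

Lemma 4.1 with $h=1$ shows that $c\le P_nK_b(z-Z)\le C$ for all $z$, with probability tending to one. On this event $\hat\Psi$ inherits the derivative bounds of the $\psi_i$, as $\bar\Psi$ and $\Psi$ always do.

Lemma 4.1 with $h=\psi(\theta,\cdot)$, followed by Lemma 4.2, gives $\sup|\hat\Psi-\bar\Psi|=o_p(1)$. By (7), $\Psi$ and $\partial_\eta\Psi$ are equicontinuous in $z$, so
$$\sup|\bar\Psi-w\Psi|+\sup|\partial_\eta\bar\Psi-w\,\partial_\eta\Psi|\to0.\tag{8}$$
All three functions therefore change sign on $[-r,r]$, and they are strictly decreasing on $\mathbb R$. By the slope bound, their roots differ by at most $C\sup(|\hat\Psi-\bar\Psi|+|\bar\Psi-w\Psi|)$.

Implicit differentiation bounds as many $\theta$-derivatives of the roots as R4 provides for $v_i$, since each denominator is a power of the slope. Lemma 4.2 then gives the convergence of the first derivatives. $\square$

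### Proof of Theorem 2.1

For each $\theta$, Proposition 4.1 and (6) give
$$\hat S(\theta)=P_nm(\theta,\gamma_\theta(Z))+o_p(1)=S(\theta)+o_p(1).$$
The functions $\theta\mapsto Pm(\theta,\gamma_\theta(Z))$ have two bounded derivatives, and so does $\hat S$ with probability tending to one. By the Arzelà–Ascoli theorem, $S$ has a Lipschitz gradient. Lemma 4.2 now yields
$$\sup_\theta\big(|\hat S-S|+|\partial_\theta\hat S-\partial_\theta S|\big)=o_p(1).\tag{9}$$
So the criterion in (4) converges uniformly to the continuous function $S^TMS$. Its only zero on the compact set $\Theta$ is $\theta_0$, and hence $\hat\theta\to\theta_0$ in probability. Finally,
$$\sup_z|\hat g_{\hat\theta}-g_0|\le\sup_{\theta,z}|\hat g_\theta-g_\theta|+C|\hat\theta-\theta_0|=o_p(1).\qquad\square$$

### Proof of Theorem 2.2

With probability tending to one, $\hat\theta$ is interior, so $\partial_\theta\hat S(\hat\theta)^TM_n\hat S(\hat\theta)=0$. By (9) and Theorem 2.1,
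$$\partial_\theta\hat S(\hat\theta)=D+o_p(1),\qquad \hat S(\hat\theta)=\hat S(\theta_0)+\{D+o_p(1)\}(\hat\theta-\theta_0).$$
Thus $\hat\theta-\theta_0=-\{B_2^{-1}D^TM+o_p(1)\}\hat S(\theta_0)$. It remains to expand $\hat S(\theta_0)$. We fix $\theta=\theta_0$ and omit it from the notation.

**Linearization.** Let $h=(\psi,\partial_\eta\psi,\partial_\theta\psi,\partial_\eta^2\psi,\partial_\eta\partial_\theta\psi)$, written as a column, and let
$$\nu(z)=(P_n-P)[K_b(z-Z)h(\bar g(z))].$$
The entries of $\nu$ are $\hat\Psi-\bar\Psi$ and its corresponding derivatives at $\eta=\bar g(z)$. The first is $\nu_1=\hat\Psi(\bar g(z),z)$, so the slope bound gives $|\hat g-\bar g|\le C|\nu|$. Taylor's formula for $\hat\Psi(\hat g(z),z)=0$ then gives
$$\hat g-\bar g=-\nu_1/\partial_\eta\bar\Psi(\bar g(z),z)+O(|\nu|^2).$$
Next expand the numerator and denominator of $\partial_\theta\hat g=-(\partial_\theta\hat\Psi/\partial_\eta\hat\Psi)(\hat g(z),z)$ about $\bar g(z)$. Each equals its counterpart for $\bar\Psi$, plus a term linear in $\nu$, plus $O(|\nu|^2)$. Both denominators are bounded away from zero. Hence, uniformly in $z$,
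$$\hat\gamma-\bar\gamma=J(z)\nu(z)+O(|\nu(z)|^2),$$
where $J$ is bounded and non-random, with first row $(-1/\partial_\eta\bar\Psi,0,\dots,0)$.

Put $a_i=\partial_\gamma m_i(\bar\gamma(Z_i))J(Z_i)$. Then $\hat S=P_nm(\bar\gamma)+P_n[a\nu]+O(P_n|\nu|^2)$. Since $Pm(\bar\gamma)=\mu_n$, Lemma 4.1 gives
$$\sqrt n(\hat S-\mu_n)=\mathbb G_nm(\bar\gamma)+\sqrt n\,P[a\nu]+o_p(1).\tag{10}$$

**The two leading terms.** By Proposition 4.1 and (6), $\mathbb G_nm(\bar\gamma)=\mathbb G_n[\xi^0\tilde U^0]+o_p(1)$. For the second term, let $\rho_n(z)=n^{-1}\sum_if_i(z)\mathbb E(a_i\mid Z_i=z)$. Fubini's theorem gives
$$\sqrt n\,P[a\nu]=\mathbb G_n\Big[\int_{\mathcal Z}\rho_n(z)K_b(z-Z)h(\bar g(z))\,dz\Big].$$
By (2), $\mathbb E(\partial_\gamma m_i^0\mid\mathcal F)=(-\xi_i^0I_i/v_i^0,0,\dots,0)$, so only the first row of $J$ matters in the limit. By (2), (8) and Proposition 4.1,
$$-\partial_\eta\bar\Psi(\bar g(z),z)=\frac{w(z)}n\sum_if_i(z)\,\mathbb E\big(I_i/(v_i^0)^2\mid Z_i=z\big)+o(1).$$
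Therefore $\rho_n=(-\kappa_n/w,0,\dots,0)+o(1)$, uniformly in $z$.

Convolution with $K_b$, or with its reflection, is a contraction of $L^2(\mathbb R^d)$ that tends strongly to the identity. Thus $w\to1$ in $L^2(\mathcal Z)$. It follows that $\rho_n$, and then also $\int_{\mathcal Z}\rho_n(z)K_b(z-\cdot)\,dz$, tends to $(-\kappa,0,\dots,0)$ in $L^2(\mathcal Z)$.

Replacing $h(\bar g(z))$ by $h(g_0(Z))$ changes the integral inside $\mathbb G_n$ by $o(1)$ uniformly, since $\bar g\to g_0$ uniformly and $g_0$ is continuous. As the $f_i$ are bounded, (6) now gives
$$\sqrt n\,P[a\nu]=-\mathbb G_n[\kappa(Z)\psi^0]+o_p(1).$$
By (2), the right side of (10) is $N_n+o_p(1)$. This proves (5).

**Normality.** The limit $\kappa$ is bounded because the $\kappa_n$ are. Lemma 4.3 below, applied to $t^TN_n$, and R6 give $\mathbb Ee^{\mathrm it^TN_n}\to e^{-t^TB_1^*t/2}$ for every $t\in\mathbb R^q$. The lemma also shows that $\operatorname{Var}(N_n\mid\mathcal F)$ is bounded. Hence $\operatorname{Var}N_n\to B_1^*$, and $B_1^*=B_1$ when $\kappa=0$. $\square$

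**Lemma 4.3.** *Assume R2 and R4. Let $N=n^{-1/2}\sum_ia_i\{Y_i-\Phi(G_i^0)\}$, where the $a_i$ are bounded and $\mathcal F$-measurable. Then $\sigma^2=\operatorname{Var}(N\mid\mathcal F)\le C$ and*
$$\big|\mathbb E(e^{\mathrm iN}\mid\mathcal F)-e^{-\sigma^2/2}\big|\le Cn^{-1/14}.$$

**Proof.** Let $V_i=U_i/v_i^0$, and let $\Gamma$ be the correlation matrix of the Gaussian vector $V$. Let $V'$ be an independent copy, and put $V^s=sV+\sqrt{1-s^2}\,V'$. We use four classical facts.

- *Plackett (1954):* $\operatorname{Cov}(\mathbb I(V_i\le x),\mathbb I(V_j\le y))=\int_0^{\Gamma_{ij}}\phi_2(x,y;s)\,ds$, where $\phi_2$ is the standard bivariate normal density with correlation $s$.
- *Gebelein (1941):* the correlation of square-integrable functions of $V_i$ and of $V_j$ is at most $|\Gamma_{ij}|$ in absolute value.
- *Gaussian integration by parts* (see Chatterjee, 2009, Lemma 5.3): for smooth Lipschitz $F$ and $F^*$,
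$$\operatorname{Cov}(F(V),F^*(V))=\int_0^1\mathbb E[\nabla F(V^s)^T\Gamma\nabla F^*(V)]\,ds.$$
- *Poincaré's inequality*, which follows by taking $F^*=F$: $\operatorname{Var}F(V)\le\|\Gamma\|_{\rm op}\,\mathbb E|\nabla F(V)|^2$.

The $G_i^0$ are bounded, and $\phi_2\ge c$ for bounded arguments and $|s|\le1/2$. By Plackett's formula, $\operatorname{Cov}(Y_i,Y_j\mid\mathcal F)$ has the sign of $\Gamma_{ij}$ and modulus at least $c|\Gamma_{ij}|$. Its expectation is the covariance of $Y_i-\Phi(G_i^0)$ and $Y_j-\Phi(G_j^0)$. So R2 gives $|\Gamma_{ij}|\le C\alpha_{ij}$, and hence $\|\Gamma\|_{\rm op}\le\max_i\sum_j|\Gamma_{ij}|\le C$.

From now on, condition on $\mathcal F$. For $0<\delta\le1$, let $F=F(V)$ be the centred version of
$$n^{-1/2}\sum_ia_i\Phi\big((G_i^0+V_i)/\delta\big).$$
Each smoothed indicator differs from $Y_i$ by at most $C\delta$ in mean square. Gebelein's inequality gives $\sigma^2\le C$ and $\mathbb E(N-F)^2\le C\delta$. Also $|\nabla F|\le C/\delta$, and the Hessian of $F$ is diagonal with entries bounded by $C\delta^{-2}n^{-1/2}$.

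Put $Q=\int_0^1\nabla F(V^s)^T\Gamma\nabla F(V)\,ds$, so that $\mathbb EQ=\operatorname{Var}F=:\sigma_F^2$. Poincaré's inequality for $(V,V')$ gives $\operatorname{Var}Q\le C\delta^{-6}/n$. For $\varphi(t)=\mathbb Ee^{\mathrm itF}$ and $0\le t\le1$, integration by parts gives
$$\varphi'(t)=-t\,\mathbb E(Qe^{\mathrm itF})=-t\sigma_F^2\varphi(t)+O(\delta^{-3}n^{-1/2}).$$
Therefore $\varphi(1)=e^{-\sigma_F^2/2}+O(\delta^{-3}n^{-1/2})$. Replacing $F$ by $N$ changes each side by $O(\sqrt\delta)$. Take $\delta=n^{-1/7}$. $\square$

**Remark 2.** Suppose that $N_n\to\mathcal N(0,B_1^*)$. By Lemma 4.3, the Laplace transform of $t^T\operatorname{Var}(N_n\mid\mathcal F)t$ converges to that of the constant $t^TB_1^*t$. So the last condition of R6 is necessary for this limit.

If the covariates are independent across sites, that condition follows from $\operatorname{Var}N_n\to B_1^*$. Indeed, Gebelein's inequality shows that changing the covariates at one site changes $\operatorname{Var}(N_n\mid\mathcal F)$ by $O(1/n)$. Its entries therefore have variance $O(1/n)$, by the Efron–Stein inequality.

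### Proof of Proposition 2.2

Again fix $\theta=\theta_0$. By (7), $\Psi$, $\partial_\eta\Psi$ and $\partial_\theta\Psi$ are Lipschitz in $(\eta,z)$. Smoothing any of them and dividing by $w$ changes it by $O(b)$. The slope bound and implicit differentiation give $\sup|\bar\gamma-\gamma|=O(b)$.

Since $\Psi(g_0(u),u)=0$, expanding $\Psi(g_0(z),u)$ in (7) gives
$$\bar\Psi(g_0(z),z)=\partial_\eta\Psi(g_0(z),z)\,\nabla g_0(z)^T\int_{\mathcal Z}K_b(z-u)(z-u)\,du+O(b^2).\tag{11}$$
By the slope bounds, $|\bar g(z)-g_0(z)|$ lies between two positive constant multiples of $|\bar\Psi(g_0(z),z)|$.

As $K$ is even, the integral in (11) has norm at most $b\int|t|K(t)\,\mathbb I(z-bt\notin\mathcal Z)\,dt$. By convexity, the set $\{z\in\mathcal Z:z-bt\notin\mathcal Z\}$ meets each line parallel to $t$ in length at most $b|t|$. Its volume is thus at most $Cb|t|$, and so $\int_{\mathcal Z}|\bar g-g_0|=O(b^2)$.

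Finally, conditioning on $\mathcal F$ and using (2),
$$\mu_n=-P\big[\{\xi^0I/v^0+O(b)\}(\bar g-g_0)(Z)\big]=O(b^2).$$
If $\kappa_n\equiv0$, the term containing $\xi^0I/v^0$ integrates to zero, which leaves $O(b^3)$. $\square$

## References

Ahmed, M.-S., & Dabo, S. (2018). Partially linear spatial probit models. arXiv:1803.04142.

Ahmed, M.-S., Dabo-Niang, S., Genin, M., & Hassan, A. A. (2019). Partially linear spatial probit models. *Annales de l'ISUP*, 71–96.

Andrews, D. W. K. (1991). An empirical process central limit theorem for dependent non-identically distributed random variables. *Journal of Multivariate Analysis*, 38, 187–203.

Bierens, H. J. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. *Journal of the American Statistical Association*, 78, 699–707.

Breuer, P., & Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *Journal of Multivariate Analysis*, 13, 425–441.

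Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143, 1–40.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21, 364–379.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, 62, 1349–1382.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33, 1065–1076.

Pinkse, J., Shen, L., & Slade, M. (2007). A central limit theorem for endogenous locations and complex spatial interactions. *Journal of Econometrics*, 140, 215–225.

Pinkse, J., & Slade, M. E. (1998). Contracting in space: An application of spatial statistics to discrete-choice models. *Journal of Econometrics*, 85, 125–154.

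Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41, 351–360.

Severini, T. A., & Staniswalis, J. G. (1994). Quasi-likelihood estimation in semiparametric models. *Journal of the American Statistical Association*, 89, 501–511.

Severini, T. A., & Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Annals of Statistics*, 20, 1768–1802.
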